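# No-Regret Play versus Saddle-Point Tracking in Online Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Convex Optimization (OCO), one algorithm can have small static regret and also track slowly moving minimizers. We prove that this fails in the Online Convex-Concave Optimization (OCCO) framework of Meng and Liu, even for cooperating players with full information. Every algorithm whose duality gap against fixed competitors is $O(\sqrt T)$ has linear saddle-point residual on a sequence of $2\times2$ games whose equilibria move only $O(\sqrt T)$ in total. In particular, OCCO has no black-box meta-expert algorithm. We then measure the conflict. We find the minimax residual under a regret constraint, characterize all attainable pairs of additive guarantees, and compute two Pareto frontiers exactly. For no-regret algorithms, the best factor in front of an expert's residual is $1+\kappa^2$, where $\kappa$ is the ratio of coupling to curvature. The best factor in front of the prediction error is $4$. In OCO these factors are at most $1$ and $2$.

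## 1 Introduction

In the Online Saddle Point (OSP) problem, two players face convex-concave games $f_1,\dots,f_T$ on a compact convex set $Z=X\times Y$. They choose $z_t=(x_t,y_t)$ together, and then see the whole of $f_t$. Meng and Liu (2023) call this protocol OCCO and evaluate it against competitors $w_t=(u_t,v_t)$ by

$$\text{Dual-Gap}(w_{1:T})=\sum_{t=1}^T\big(f_t(x_t,v_t)-f_t(u_t,y_t)\big).$$

Let $P_T=\sum_{t\ge2}(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|)$ and $\rho(f,h)=\max_Z|f-h|$. Given predictors $h_t$ and a preset bound $P\ge P_T$, their optimistic algorithm has Dual-Gap $O(\min\{1+E_T,\sqrt{(1+P)T}\})$, where $E_T=\sum_t\rho(f_t,h_t)$. The choice $h_t=f_{t-1}$ gives a bound in the temporal variability $V_T=\sum_{t\ge2}\rho(f_t,f_{t-1})$.

Two extreme classes of competitors matter here. Fixed competitors give the *static gap*, which is the sum of the players' static regrets. Unrestricted competitors give the *residual*

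$$R_T=\sum_{t=1}^T\Big(\max_{y}f_t(x_t,y)-\min_xf_t(x,y_t)\Big),$$

which is small when most rounds are played at an approximate equilibrium.

Each is easy to control alone. Gradient descent-ascent has static gap $O(\sqrt T)$. Replaying the last saddle point has residual $O(1+P_T^*)$, where $P_T^*$ is the path length of the saddle points. In OCO, a meta-algorithm combines two such experts and inherits both guarantees up to $O(\sqrt T)$. Meng and Liu argue that OCCO parallels OCO, but they close by reporting that their attempts to transplant the meta-expert framework fail. We show that the obstacle is intrinsic:

> *No-regret play is drawn to the saddle point of the average game. In OCCO, that point can be a poor strategy in every one of the games being averaged, even when their saddle points nearly coincide.*

Our results are the following.

- Static gap $B\le T/32$ forces residual $T/2$ on some sequence with $P_T^*\le32B$ (Theorem 1).
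- For $\mu$-strongly convex-concave games with $P_T^*\le P$ and $V_T\le V$, the minimax residual under a static-gap budget $B$ is $\Theta(\min\{V,P\})$ for $B\gg P$. It jumps to $\Theta(\min\{V,\sqrt{PT/\mu}\})$ for $B\ll P$ (Theorem 2).
- A one-round averaging criterion decides which pairs of additive guarantees are attainable (Theorem 3).
- Given an expert with residual $\widehat R_T$, one can have residual $\alpha\widehat R_T+o(T)$ together with static gap $\beta\widehat R_T+o(T)$ exactly when
$$\alpha\ge1+\big(\kappa-\sqrt{(1+\kappa^2)\beta}\big)_+^2\qquad\text{(Theorem 4)}.$$
- With $E_T$ in place of $\widehat R_T$, no curvature assumption, and $\beta\le 2$, the exact condition is
$$\alpha\ge2+(\sqrt2-\sqrt\beta)^2\qquad\text{(Theorem 5)}.$$

The lower bounds hold for randomized algorithms against oblivious environments. The matching algorithms are deterministic.

## 2 Related Work

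We review guarantees for time-varying games, and then the tools for combining guarantees on which our upper bounds rely.

### 2.1 Time-Varying Zero-Sum Games

Cardoso et al. (2019) prove that sublinear individual regrets are incompatible with matching the value of the cumulative game $\sum_tf_t$. Vyas and Bullins (2026) extend this to strongly convex-concave games. Zhang et al. (2022) point out that even exact equilibrium play can miss that benchmark, and they turn to per-round benchmarks. Their algorithm controls individual regret, dynamic Nash equilibrium regret (NE-regret) and the residual simultaneously. Its residual bound requires the payoffs to vary slowly, as do the bounds of Anagnostides et al. (2023). Fiez et al. (2021) give non-convergence results for particular dynamics in periodic games.

The strongest general OCCO guarantee we know is due to Meng, Lei and Liu (2025), following Meng and Liu (2024). Without knowing $P_T$, their algorithm achieves

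$$\text{Dual-Gap}(w_{1:T})\le\widetilde O\Big(\min\big\{1+E_T,\ \sqrt{(1+P_T)T},\ \sqrt{(1+C_T)T}\big\}\Big),\tag{1}$$

and it also supports several predictors. Here $C_T$ is the path length of the best responses to the algorithm's own play. In OCO, $C_T$ is the path length of the minimizers. Their meta-layer is coupled to a payoff predictor, so it is not a black box.

This paper shows that no algorithm satisfies (1) with $P_T^*$ in place of $C_T$. Unlike the conflict found by Cardoso et al., ours is between two goals that exact equilibrium play meets simultaneously.

### 2.2 Combining Online Guarantees

Theorem 3 is an approachability statement in the sense of Blackwell (1956). Its algorithm follows the scheme of Abernethy, Bartlett and Hazan (2011), in which an online learner selects half-spaces. The multiplier update is the Prod device for constant regret to one benchmark (Even-Dar et al., 2008; Sani et al., 2014). Feeding the base learner with the payoffs at the pair actually played is taken from Meng, Lei and Liu (2025).

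This paper contributes the hard instances and the sharp one-round inequalities that meet them.

## 3 Preliminaries

All spaces are Euclidean, $(\cdot)_+=\max(\cdot,0)$, and the horizon $T\ge3$ is known. A *game* is a continuous convex-concave function on $Z$. We fix one saddle point for each game and write $z_t^*=(x_t^*,y_t^*)$ for that of $f_t$. For $z=(x,y)$ and $w=(u,v)$, put

$$\Phi_f(z,w)=f(x,v)-f(u,y),\qquad r_f(z)=\max_{w\in Z}\Phi_f(z,w).$$

A subscript $t$ stands for $f_t$. Thus $\text{Dual-Gap}(w_{1:T})=\sum_t\Phi_t(z_t,w_t)$ and $R_T=\sum_tr_t(z_t)$.

The function $\Phi_f$ is antisymmetric, convex in $z$ and concave in $w$. It is $\mu$-strongly so when $f$ is $\mu$-strongly convex-concave. The function $r_f$ is convex, continuous and nonnegative, and it vanishes exactly at the saddle points. Also $|\Phi_f-\Phi_h|\le2\rho(f,h)$, and hence $|r_f-r_h|\le2\rho(f,h)$.

A game is *$L$-coupled* if

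$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le L\|x-x'\|\,\|y-y'\|.$$

This does not require the separable part of $f$ to be smooth. Applying it twice and using Cauchy–Schwarz gives

$$|\Phi_f(z,w)-\Phi_f(z',w)-\Phi_f(z,w')+\Phi_f(z',w')|\le L\|z-z'\|\,\|w-w'\|.\tag{2}$$

An algorithm *has static gap at most $B$* on a class of games if $\mathbb E\sum_t\Phi_t(z_t,w)\le B$ for every fixed sequence from the class and every fixed $w\in Z$.

Besides the minimax theorem, we use two published results. Both concern uniformly bounded, uniformly Lipschitz convex losses $\ell_t$ on a compact convex Euclidean set.

- Online gradient descent has static regret $O(\sqrt T)$ (Zinkevich, 2003).
- The deterministic algorithm Ader outputs points $\tilde z_t$ with $\sum_t(\ell_t(\tilde z_t)-\ell_t(w_t))=O(\sqrt{(1+P_T)T})$ for all sequences $w_{1:T}$ simultaneously (Zhang, Lu and Zhou, 2018).

## 4 Main Results

**Assumption 1.** All games and predictors are convex-concave, $G$-Lipschitz in each variable, and bounded in absolute value by $M$.

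Constants in $O(\cdot)$ depend on $G$, $M$ and the diameter of $Z$, and in Theorem 4 also on $\kappa$. Assumption 1 gives

$$|r_f(z)-r_f(z')|\le G(\|x-x'\|+\|y-y'\|)\le\sqrt2\,G\|z-z'\|.\tag{3}$$

In particular, playing $z_{t-1}^*$ in each round $t\ge2$ has residual at most $2M+GP_T^*$. All theorems are proved in Section 4.4.

### 4.1 The Cost of a Small Static Gap

**Theorem 1 (Two bilinear games).** *Let $X=Y=[-1,1]$ and $0<\varepsilon\le1/2$. Consider the games*

$$g_s(x,y)=sxy+\varepsilon(y-x),\qquad s=\pm1.$$

*Each has a unique saddle point, and every sequence of them has $P_T^*\le4\varepsilon T$. Suppose an algorithm has static gap at most $B$ on these games. Then there is a sequence on which each of*

$$R_T,\qquad\sum_{t=1}^T|f_t(z_t)-f_t(z_t^*)|,\qquad\sum_{t=1}^T\max\{|x_t-x_t^*|,|y_t-y_t^*|\}$$

*has expectation at least $(1-\varepsilon)T-2B/\varepsilon$. For $0<B\le T/32$ and $\varepsilon=8B/T$, all three expectations are at least $T/2$, while $P_T^*\le32B$.*

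**Remark 1 (No black-box meta-algorithm).** Suppose a meta-algorithm inherited the static-gap bound of one expert and the residual bound of another, each up to a constant factor and an additive $o(T)$. Give it gradient descent-ascent and the last saddle point as experts. It then has static gap $B=o(T)$. On the sequence of Theorem 1, its residual would be $O(1+B)+o(T)=o(T)$, a contradiction. Likewise, (1) with $P_T^*$ in place of $C_T$ would give $B=\widetilde O(\sqrt T)$ and residual $\widetilde O(T^{3/4})$ on that sequence.

**Remark 2 (Two other metrics).** Meng and Liu (2023) object that the NE-regret $|\sum_t(f_t(z_t)-f_t(z_t^*))|$ can be small through cancellation. The natural repair is to move the absolute value inside the sum. By Theorem 1, no algorithm with sublinear static gap keeps the repaired metric sublinear whenever $P_T^*=o(T)$.

Their own choice for OSP, the Dual-Gap against the saddle points, does not certify equilibrium play either. The saddle point of $g_s$ is $(-s\varepsilon,s\varepsilon)$, and $g_s(x,s\varepsilon)=g_s(-s\varepsilon,y)=s\varepsilon^2$. That metric is therefore zero whatever the players do.

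Curvature and slowly varying payoffs both soften the conflict. Fix $\mu\in[0,1]$ and $1\le P,V\le T$. Consider the algorithms with static gap at most $B$ on all $\mu$-strongly convex-concave games satisfying Assumption 1. Let $\mathcal R$ be the best worst-case expected residual that such an algorithm achieves on sequences of these games with $P_T^*\le P$ and $V_T\le V$.

**Theorem 2 (Minimax residual).** *There is a constant $C$ such that, whenever $B\ge C\sqrt T$,*

$$\mathcal R=\begin{cases}\Theta\big(\min\{V,\sqrt{PT/\mu}\}\big),&B\le P/32,\\[2pt]\Theta\big(\min\{V,P\}\big),&B\ge CP,\end{cases}$$

*where $\sqrt{PT/0}=\infty$. The upper bounds hold on every domain. The lower bounds hold on $[-1,1]^2$ with $G=M=3$.*

**Remark 3.** Take $\mu=0$ and $B=\Theta(\sqrt T)$. Once the saddle points may move a sufficiently large multiple of $\sqrt T$, a bound on their movement is of no help. The temporal variability term in the bounds of Meng and Liu is then optimal, even if $V=T$.

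### 4.2 An Averaging Criterion

Let $\mathcal F$ be a class of games satisfying Assumption 1. A *budget pair* consists of a bounded function $a:\mathcal F\to[0,\infty)$ and a function $b:\mathcal F\to[0,4M]$. It is *attainable* if there are algorithms, one for each horizon, such that

$$\mathbb E R_T\le\sum_ta(f_t)+o(T),\qquad\mathbb E\sum_t\Phi_t(z_t,w)\le\sum_tb(f_t)+o(T),$$

uniformly over sequences from $\mathcal F$ and over $w\in Z$.

**Theorem 3 (Attainable guarantees).** *The following are equivalent.*

1. *The pair $(a,b)$ is attainable.*
2. *For every finitely supported random $f\in\mathcal F$ with mean $\bar f$, some $z\in Z$ satisfies $r_{\bar f}(z)\le\mathbb E\,b(f)$ and $\mathbb E\,r_f(z)\le\mathbb E\,a(f)$.*
3. *For every $\tilde z\in Z$ and $\lambda\ge0$, some $z\in Z$ satisfies*

$$r_f(z)+\lambda\Phi_f(z,\tilde z)\le a(f)+\lambda b(f)\qquad\text{for all }f\in\mathcal F.\tag{4}$$

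For $b=0$, a residual bound is thus compatible with no regret exactly when it holds on average at some saddle point of every mean game.

Condition (4) drives the following algorithm. Its budgets $(a_t,b_t)$ may change from round to round.

> **Algorithm 1.** Parameters: $\omega>0$ and $0<\eta\le1/(12M)$. Set $W_1=\omega$. In round $t$:
>
> 1. Receive $\tilde z_t$ from Ader, and put $\lambda_t=\eta W_t$.
> 2. Play a point $z_t$ satisfying (4) for $(\tilde z_t,\lambda_t,a_t,b_t)$, and observe $f_t$.
> 3. Give Ader the convex loss $-\Phi_t(z_t,\cdot)$.
> 4. Put $c_t=\Phi_t(z_t,\tilde z_t)-b_t(f_t)$ and $W_{t+1}=W_t(1+\eta c_t)$.

Unless stated otherwise, we take $\omega=1$ and $\eta=\sqrt{(\ln T)/T}/(12M)$.

### 4.3 Exact Frontiers

Suppose first that an expert recommends $\hat z_t\in Z$ before round $t$, and let $\widehat R_T=\sum_tr_t(\hat z_t)$. For a parameter $K>0$, Step 2 uses the rule

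$$z_t=\frac{K\hat z_t+\lambda_t\tilde z_t}{K+\lambda_t}.\tag{5}$$

**Theorem 4 (Frontier for expert advice).** *Let the games be $\mu$-strongly convex-concave and $L$-coupled, with $\mu>0$ and $\kappa=L/\mu$. For $\beta\in[0,1]$, put*

$$\alpha_\kappa(\beta)=1+\big(\kappa-\sqrt{(1+\kappa^2)\beta}\big)_+^2.$$

*Algorithm 1 with rule (5), $K=1+\kappa^2$ and $b_t(f)=\beta r_f(\hat z_t)$ guarantees, for all competitors,*

$$R_T\le\alpha_\kappa(\beta)\widehat R_T+1,\qquad\text{Dual-Gap}(w_{1:T})\le\beta\widehat R_T+O\big(\sqrt{(P_T+\log T)T}\big).$$

*If $0\le\alpha<\alpha_\kappa(\beta)$, no algorithm guarantees both residual $\alpha\widehat R_T+o(T)$ and static gap $\beta\widehat R_T+o(T)$. This holds already for a constant expert and two quadratic games on $[-1,1]^2$, with $G=M=2(\mu+L)$.*

Suppose next that a predictor $h_t$ is available. Put $\theta_t=1/(1+\lambda_t)$. Step 2 now uses

$$z_t=\theta_tp_t+(1-\theta_t)\tilde z_t,\qquad p_t\in\arg\min_{p\in Z}\Big\{r_{h_t}\big(\theta_tp+(1-\theta_t)\tilde z_t\big)+(1-\theta_t)\Phi_{h_t}(p,\tilde z_t)\Big\}.\tag{6}$$

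Finding $p_t$ is one convex-concave saddle-point problem.

**Theorem 5 (Frontier for payoff predictions).** *For $\beta\in[0,2]$, put $\alpha^*(\beta)=2+(\sqrt2-\sqrt\beta)^2$. Algorithm 1 with rule (6) and $b_t(f)=\beta\rho(f,h_t)$ guarantees, for all competitors,*

$$R_T\le\alpha^*(\beta)E_T+1,\qquad\text{Dual-Gap}(w_{1:T})\le\beta E_T+O\big(\sqrt{(P_T+\log T)T}\big).$$

*If $0\le\alpha<\alpha^*(\beta)$, there are finitely many matrix games and a constant predictor for which no algorithm guarantees both residual $\alpha E_T+o(T)$ and static gap $\beta E_T+o(T)$.*

**Remark 4 (Comparison with OCO).** If $f(x,y)=\ell(x)-\ell'(y)$, then $\Phi_f(z,w)=r_f(z)-r_f(w)$. By convexity, rule (5) with $K=1$ satisfies (4) with $a(f)=r_f(\hat z)$ and $b=0$. So no regret is compatible with the factor $1$ for experts. Taking $\hat z$ to be a saddle point of the predictor gives the factor $2$ for predictions. The increases to $1+\kappa^2$ and $4$ are due entirely to the interaction between the players.

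**Remark 5.** At $\beta=0$, Theorem 5 bounds every Dual-Gap by $\min\{4E_T+1,\,O(\sqrt{(P_T+\log T)T})\}$. Up to logarithms, this order is known from (1). The constant $4$ and its optimality are new. Theorem 4 with $\beta=0$ and $\hat z_t=z_{t-1}^*$ gives a no-regret algorithm with residual at most $(1+\kappa^2)(2M+GP_T^*)+1$, however fast the payoffs vary.

### 4.4 Analysis

We begin with a computation shared by Theorems 1 and 2.

**Lemma 1.** *Let $0<\varepsilon\le1/2$ and $0\le m\le\varepsilon/2$. On $[-1,1]^2$, define*

$$g_s(x,y)=sxy+\varepsilon(y-x)+\tfrac m2(x^2-y^2),\qquad q(z)=2-x-y\ge0.$$

*The unique saddle point of $g_s$ is the interior point $\frac{\varepsilon}{1+m^2}(m-s,\,m+s)$. For a uniform sign $s$ and every $z$,*

$$\mathbb E_s\Phi_{g_s}(z,(1,1))\ge(\varepsilon-m)q(z),\qquad\Phi_{g_s}(z,(-s,s))\ge2(1-\varepsilon)-q(z).\tag{7}$$

*Proof.* The stated point is the only solution of $\nabla g_s=0$, and its coordinates have absolute value at most $\varepsilon(1+m)<1$. So it is the only interior saddle point. The set of saddle points is convex, so there is no other.

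Put $e=\frac m2(2-x^2-y^2)$. Since $1-x^2\le2(1-x)$, and likewise for $y$, we have $e\le mq$. Direct substitution gives

$$\mathbb E_s\Phi_{g_s}(z,(1,1))=\varepsilon q-e,\qquad\Phi_{g_s}(z,(-s,s))=(1-\varepsilon)(2-q)-e.$$

Both inequalities follow, the second because $m\le\varepsilon$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $m=0$. Each change of sign adds $4\varepsilon$ to $P_T^*$.

Let $f_t=g_{s_t}$ with independent uniform signs. Then $z_t$ is independent of $s_t$, so (7) gives

$$B\ge\mathbb E\sum_t\Phi_t(z_t,(1,1))\ge\varepsilon\,\mathbb E\sum_tq(z_t).$$

Fix a sign sequence on which $\mathbb E\sum_tq(z_t)\le B/\varepsilon$. It suffices to bound each of the three summands below by $1-\varepsilon-2q(z)$.

For the residual, this follows from (7). For the payoff, use $xy\ge1-q$ and $|y-x|\le q$:

$$|g_s(z)-s\varepsilon^2|=|s(xy-\varepsilon^2)+\varepsilon(y-x)|\ge1-q-\varepsilon^2-\varepsilon q.$$

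For the distance, $\max\{|x+s\varepsilon|,|y-s\varepsilon|\}\ge(x+y)/2=1-q/2$. ∎

The upper bounds rest on the next two lemmas. Write $A_n=\sum_{t\le n}a_t(f_t)$.

**Lemma 2.** *If Step 2 of Algorithm 1 is carried out in rounds $1,\dots,n$, then*

$$R_n\le A_n+\omega,\qquad\sum_{t\le n}c_t\le\frac{\ln(1+A_n/\omega)}{\eta}+36M^2\eta n.$$

*Moreover, for any choice of the points $z_t$,*

$$\text{Dual-Gap}(w_{1:T})\le\sum_{t=1}^T\Phi_t(z_t,\tilde z_t)+O\big(\sqrt{(1+P_T)T}\big).\tag{8}$$

*Proof.* Since $|c_t|\le6M$, we have $|\eta c_t|\le1/2$, so all $W_t$ are positive. As $W_{t+1}-W_t=\lambda_tc_t$, inequality (4) at $f=f_t$ reads

$$r_t(z_t)+W_{t+1}-W_t\le a_t(f_t).$$

Summing gives $R_n+W_{n+1}\le A_n+\omega$. This proves the first claim and shows that $W_{n+1}/\omega\le1+A_n/\omega$. The second claim follows from $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Inequality (8) is Ader's guarantee for the losses $-\Phi_t(z_t,\cdot)$. ∎

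With the default parameters and $A_T=O(T)$, Lemma 2 gives

$$R_T\le A_T+1,\qquad\text{Dual-Gap}(w_{1:T})\le\sum_tb_t(f_t)+O\big(\sqrt{(P_T+\log T)T}\big).\tag{9}$$

**Lemma 3 (One-round inequalities).** *Fix $\lambda\ge0$ and $\hat z,\tilde z\in Z$. Put $J_f(z)=r_f(z)+\lambda\Phi_f(z,\tilde z)$.*

*(a) Let $f$ be $\mu$-strongly convex-concave and $L$-coupled, with $\mu>0$. Rule (5) with $K=1+\kappa^2$ gives*

$$J_f(z)\le\frac{K(1+\lambda)}{K+\lambda}\,r_f(\hat z).$$

*(b) Let $f$ be $\mu$-strongly convex-concave with $\mu>0$, and let it satisfy Assumption 1. Rule (5) with any $K>0$ gives*

$$J_f(z)\le(1+K)\,r_f(\hat z)+\frac{G^2}{K\mu}.$$

*(c) For every game $f$, rule (6) with predictor $h$ gives*

$$J_f(z)\le\Big(2+\frac{2\lambda}{1+\lambda}\Big)\rho(f,h).$$

*Proof.* In (a) and (b), drop the subscript $f$ and put $\theta=K/(K+\lambda)$ and $d=\|\hat z-\tilde z\|$. Strong convexity gives, for every $p\in Z$,

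$$\Phi(z,p)\le\theta r(\hat z)+(1-\theta)\Phi(\tilde z,p)-\tfrac\mu2\theta(1-\theta)d^2.\tag{10}$$

(a) We have $\Phi(\tilde z,\tilde z)=0$ and $\|z-\tilde z\|=\theta d$. Hence (2) gives

$$\Phi(\tilde z,p)\le\Phi(z,p)-\Phi(z,\tilde z)+L\theta d\,\|p-\tilde z\|.$$

Substitute this into (10), rearrange, and divide by $\theta$. Since $(1-\theta)/\theta=\lambda/K$,

$$\begin{aligned}\Phi(z,p)+\frac\lambda K\Phi(z,\tilde z)&\le r(\hat z)+(1-\theta)\Big(Ld\|p-\tilde z\|-\frac\mu2d^2\Big)\\&\le r(\hat z)+(1-\theta)\frac{\kappa^2\mu}{2}\|p-\tilde z\|^2.\end{aligned}\tag{11}$$

Let $w$ maximize $\Phi(z,\cdot)$. Choose $p=\tilde z+\tau(w-\tilde z)$, where

$$\tau=\frac1{1+(1-\theta)\kappa^2}=\frac{K+\lambda}{K(1+\lambda)}\in(0,1].$$

Strong concavity gives

$$\Phi(z,p)\ge\tau r(z)+(1-\tau)\Phi(z,\tilde z)+\tfrac\mu2\tau(1-\tau)\|w-\tilde z\|^2.$$

Because $\tau(1-\tau)=(1-\theta)\kappa^2\tau^2$, this quadratic term equals the one in (11). Cancelling it leaves

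$$\tau r(z)+(1-\tau+\lambda/K)\Phi(z,\tilde z)\le r(\hat z).$$

Finally $1-\tau+\lambda/K=\tau\lambda$, so $\tau J_f(z)\le r(\hat z)$.

(b) Put $e=(1-\theta)d=\|z-\hat z\|$. By (3), $r(z)\le r(\hat z)+\sqrt2Ge$. Take $p=\tilde z$ in (10) and use $\lambda\theta=K(1-\theta)\le K$. This gives $\lambda\Phi(z,\tilde z)\le Kr(\hat z)-K\mu e^2/2$. Add the two bounds and use $\sqrt2Ge-K\mu e^2/2\le G^2/(K\mu)$.

(c) Now $\theta=1/(1+\lambda)$, so $\lambda\theta=1-\theta$. Define

$$Q(p,w)=\Phi_h(\theta p+(1-\theta)\tilde z,\,w)+(1-\theta)\Phi_h(p,\tilde z).$$

This function is continuous, convex in $p$ and concave in $w$. Convexity and antisymmetry of $\Phi_h$ give

$$Q(w,w)\le(1-\theta)\big(\Phi_h(\tilde z,w)+\Phi_h(w,\tilde z)\big)=0.$$

By the minimax theorem, $\min_p\max_wQ(p,w)\le0$. So the point $p$ chosen in (6) satisfies $r_h(z)+(1-\theta)\Phi_h(p,\tilde z)\le0$. Convexity also gives $\Phi_f(z,\tilde z)\le\theta\Phi_f(p,\tilde z)$. Writing $\rho=\rho(f,h)$, we conclude that

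$$J_f(z)\le r_h(z)+2\rho+(1-\theta)\big(\Phi_h(p,\tilde z)+2\rho\big)\le\big(2+2(1-\theta)\big)\rho.\qquad∎$$

*Proof of Theorem 2.* Put $N=\min\{V,\sqrt{PT/\mu}\}$, and note that $\sqrt{PT/\mu}\ge P$. Call a sequence *admissible* if $P_T^*\le P$ and $V_T\le V$.

*Upper bound $O(N)$.* Take $b_t=0$ and choose the rule as follows.

- If $N=V$, use rule (6) with $h_1=0$, $h_t=f_{t-1}$ and $a_t(f)=4\rho(f,h_t)$.
- Otherwise, use rule (5) with $\hat z_1$ arbitrary, $\hat z_t=z_{t-1}^*$ and $K=\sqrt{T/(\mu P)}\ge1$. Let $a_t$ be the bound in Lemma 3(b).

On admissible sequences, $A_T\le4M+4V$ in the first case. In the second, $A_T\le2K(2M+GP)+G^2T/(K\mu)$. Either way, $A_T\le C_0N$ for a known constant $C_0$.

Run Algorithm 1 with $\omega=C_0N$ and $\eta=1/(12M\sqrt T)$. If $A_t$ ever exceeds $\omega$, play Ader's point in all later rounds. On admissible sequences there is no switch, and Lemma 2 gives $R_T\le2\omega$.

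On an arbitrary sequence, consider $\sum_t\Phi_t(z_t,\tilde z_t)$. The rounds with $A_t\le\omega$ contribute at most $O(\sqrt T)$ by Lemma 2. The next round contributes at most $2M$, and later rounds contribute zero. By (8), the static gap is $O(\sqrt T)$, which is at most $B$ for $C$ large enough.

*Upper bound for $B\ge CP$.* If $V\le P$, then $N=V$ and the preceding algorithm suffices. Otherwise, play the last saddle point until the observed path length exceeds $P$. Afterwards play Ader's point, with Ader run from the start as in Step 3. On admissible sequences, $R_T\le2M+GP$. On every sequence, $\sum_t\Phi_t(z_t,\tilde z_t)\le4M+GP$. By (8), the static gap is $O(P+\sqrt T)$, which is at most $B$ for $C$ large enough.

*Lower bound $\min\{V,P\}/4$, for every $B$.* Put $\varepsilon=\min\{V,P\}/(2T)$, and draw independent uniform signs in

$$f^s(x,y)=|x-s\varepsilon|-|y|+\tfrac\mu2(x^2-y^2).$$

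The unique saddle point is $(s\varepsilon,0)$, and every sequence is admissible. Using this point as competitor gives $r_{f^s}(z)\ge|x-s\varepsilon|-\varepsilon^2/2$. Its expectation is at least $\varepsilon/2$ in each round. It remains to treat $V>P$ and $B\le P/32$.

*Lower bound $N/8$.* Here $P\le N\le T$. Put

$$\delta=\frac N{4T},\qquad\varepsilon=\frac P{2N}\le\frac12,\qquad m=\mu\delta.$$

The inequality $\mu N^2\le PT$ gives $m\le\varepsilon/2$. Let $x'$ and $y'$ be the projections of $x/\delta$ and $y/\delta$ onto $[-1,1]$, and write $z'=(x',y')$. Define

$$f^s(x,y)=\delta\big(sx'y'+\varepsilon(y'-x')\big)+2(|x|-\delta)_+-2(|y|-\delta)_++\tfrac\mu2(x^2-y^2).$$

In each variable, the first term is affine on $[-\delta,\delta]$ with slope at most $3/2$ in absolute value, and is constant on either side. Hence $f^s$ is $\mu$-strongly convex-concave. It satisfies Assumption 1 with $G=M=3$.

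On $[-\delta,\delta]^2$, we have $f^s(z)=\delta g_s(z/\delta)$, with $g_s$ from Lemma 1. The scaled saddle point of $g_s$ is interior to this square, so it is a saddle point of $f^s$. It is unique because the saddle set is convex. Every sequence therefore has $P_T^*\le4\varepsilon\delta T\le P$ and $V_T\le2\delta T\le V$.

For $w\in[-1,1]^2$, projecting $z$ onto the small square can only decrease $\Phi_{f^s}(z,\delta w)$. Thus $\Phi_{f^s}(z,\delta w)\ge\delta\Phi_{g_s}(z',w)$. With independent uniform signs, (7) gives

$$B\ge\frac{\delta\varepsilon}2\,\mathbb E\sum_tq(z_t'),\qquad\mathbb ER_T\ge\delta T-\delta\,\mathbb E\sum_tq(z_t').$$

It follows that $\mathbb ER_T\ge\delta T-2B/\varepsilon=N/4-4BN/P\ge N/8$. ∎

*Proof of Theorem 3.* The implication $3\Rightarrow1$ follows from (9).

$2\Rightarrow3$. Put $\psi_f(z)=r_f(z)-a(f)+\lambda(\Phi_f(z,\tilde z)-b(f))$, which is continuous and convex. Fix a finite $\mathcal F_0\subset\mathcal F$. For every distribution on $\mathcal F_0$, condition 2 supplies a point with $\mathbb E\psi_f(z)\le0$, because $\mathbb E\Phi_f(z,\tilde z)\le r_{\bar f}(z)$. By the minimax theorem, one point has $\psi_f(z)\le0$ for all $f\in\mathcal F_0$. The compact sets $\{\psi_f\le0\}$ thus have the finite intersection property, so they have a common point.

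$1\Rightarrow2$. Suppose some distribution violates condition 2. By continuity and compactness, there is $c>0$ such that

$$\max\{r_{\bar f}(z)-\mathbb E\,b(f),\ \mathbb E\,r_f(z)-\mathbb E\,a(f)\}\ge c\qquad\text{for all }z\in Z.$$

Draw the games independently from this distribution, run any algorithm, and put $\bar z=\frac1T\sum_t\mathbb Ez_t$. Since $z_t$ is independent of $f_t$, Jensen's inequality gives, for every fixed $w$,

$$\mathbb ER_T\ge T\,\mathbb E\,r_f(\bar z),\qquad\mathbb E\sum_t\Phi_t(z_t,w)\ge T\,\Phi_{\bar f}(\bar z,w).$$

Choose $w$ to maximize $\Phi_{\bar f}(\bar z,\cdot)$. Then one of the two budgets is exceeded by at least $cT$ in expectation, and hence on some fixed sequence. ∎

*Proof of Theorem 4.* For the upper bound, the AM–GM inequality gives

$$\frac{K(1+\lambda)}{K+\lambda}-\lambda\beta=K+K\beta-\Big(\frac{K\kappa^2}{K+\lambda}+\beta(K+\lambda)\Big)\le1+\big(\kappa-\sqrt{K\beta}\big)^2.$$

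The left side also equals $1+\lambda\kappa^2/(K+\lambda)-\lambda\beta$, which is at most $1$ when $\beta\ge\kappa^2/K$. By Lemma 3(a), rule (5) therefore satisfies (4) with $a_t(f)=\alpha_\kappa(\beta)r_f(\hat z_t)$. Now apply (9).

For the lower bound, put $c=1/(2K)$, take $\hat z=(0,0)$, and draw a uniform sign in

$$f^s(x,y)=\mu\Big(\tfrac12(x+sc)^2-\tfrac12y^2+\kappa s(x+sc)y\Big).$$

The unconstrained best responses to $(x,y)$ are $u=-s(c+\kappa y)$ and $v=\kappa s(x+sc)$. When both lie in $[-1,1]$, we have $r_{f^s}(z)=\frac{\mu K}2((x+sc)^2+y^2)$. In particular, the expert's residual is $\hat r=\mu Kc^2/2$ in both games. Whenever the best responses are feasible for both signs,

$$\mathbb E\,r_{f^s}(z)=\hat r\,\Big(1+\frac{x^2+y^2}{c^2}\Big).\tag{12}$$

Formula (12) holds near the origin, so convexity gives $\mathbb E\,r_{f^s}\ge\hat r$ on all of $Z$. By Theorem 3, no $\alpha<1$ is attainable. This settles the case $\beta\ge\kappa^2/K$.

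Let $\beta<\kappa^2/K$. Up to a constant, the mean game is $\mu(x^2/2-y^2/2+\kappa cy)$, so

$$r_{\bar f}(z)=\tfrac\mu2\big(x^2+(y-\kappa c)^2\big).$$

Any point with $r_{\bar f}(z)\le\beta\hat r$ therefore satisfies

$$|x|\le\kappa c,\qquad c\big(\kappa-\sqrt{K\beta}\big)\le y\le2\kappa c.$$

At such a point, $|u|\le(1+2\kappa^2)c\le1$ and $|v|\le\kappa(1+\kappa)c\le1$. So (12) applies and gives $\mathbb E\,r_{f^s}(z)\ge\alpha_\kappa(\beta)\hat r$. Condition 2 of Theorem 3 thus fails for every $\alpha<\alpha_\kappa(\beta)$. ∎

*Proof of Theorem 5.* For the upper bound, the AM–GM inequality gives

$$2+\frac{2\lambda}{1+\lambda}-\lambda\beta=4+\beta-\Big(\frac2{1+\lambda}+\beta(1+\lambda)\Big)\le\alpha^*(\beta).$$

By Lemma 3(c), rule (6) satisfies (4) with $a_t(f)=\alpha^*(\beta)\rho(f,h_t)$. Now apply (9).

For the lower bound, let $n\ge2$, and let $X=Y$ be the probability simplex with vertices $e_0,\dots,e_n$. Put $\xi=\sqrt{\beta/2}$ and $\gamma=\min\{1,\xi+3/n\}$. Define antisymmetric matrices $H$ and $F^1,\dots,F^n$ by

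$$H_{0j}=1-\gamma\quad(j\ge1),$$

$$F^s_{0s}=2-\gamma,\qquad F^s_{0j}=-\gamma,\qquad F^s_{js}=1\quad(j\notin\{0,s\}).$$

Entries not determined by antisymmetry are zero. Let $h(x,y)=x^\top Hy$ and $f^s(x,y)=x^\top F^sy$, so that $\rho(f^s,h)=1$. Multiplying all payoffs by a common constant enforces Assumption 1 without affecting the argument.

Draw $s$ uniformly from $\{1,\dots,n\}$, and put $q=1-(x_0+y_0)/2\in[0,1]$. For an antisymmetric matrix $F$, the competitor $(e_k,e_k)$ has gap $(x+y)^\top Fe_k$. Taking $k=0$ in the mean game and $k=s$ in $f^s$ gives

$$r_{\bar f}(z)\ge2q(\gamma-2/n),\qquad r_{f^s}(z)\ge2(1-q)(2-\gamma)+2q-x_s-y_s.$$

Averaging the second inequality yields

$$\mathbb E\,r_{f^s}(z)\ge2+2(1-\gamma)(1-q)-2/n.$$

Suppose $r_{\bar f}(z)\le\beta$. If $\gamma<1$, the first inequality forces $q\le\xi^2/(\xi+1/n)\le\xi$. If $\gamma=1$, the value of $q$ is irrelevant. In both cases,

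$$\mathbb E\,r_{f^s}(z)\ge2+2(1-\gamma)(1-\xi)-2/n.$$

As $n\to\infty$, the right side tends to $2+2(1-\xi)^2=\alpha^*(\beta)$. For any $\alpha<\alpha^*(\beta)$, condition 2 of Theorem 3 therefore fails once $n$ is large. ∎

## 5 Conclusion and Discussion

The parallel between OCCO and OCO holds for the bounds of Meng and Liu, but it ends where guarantees have to be combined. A forecast of the *payoff function* can be combined with no-regret play at the cost of doubling its error term. A forecast of the *saddle point* costs exactly the factor $1+\kappa^2$, and without curvature no finite factor suffices. This explains why the modular algorithm of Meng, Lei and Liu succeeds with payoff predictors while a black-box meta-algorithm cannot.

Two questions remain. Our lower bounds apply whenever both individual regrets are small, but our algorithms control only their sum. We do not know whether controlling each regret separately moves the frontiers. Also, the lower bound in Theorem 5 uses many actions and a constant predictor. The sharp constant for $h_t=f_{t-1}$, or in a fixed dimension, may be smaller than $4$.
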